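# Identifiability of the Ergodic Double Heston Model from the Stationary Law of the Log-Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the ergodic double Heston model can be recovered from the stationary distribution of its log-price, a single probability law on the real line. When the two variance factors are coupled, we prove that this law determines all drift and diffusion parameters, up to the units of time and of the factors, except on three explicit families. On each of these families, the law is also produced by a model with independent factors. No Feller condition is needed for these results. As a consequence, the drift can be estimated consistently from the empirical distribution of prices, without observing the volatility or the order of the data.

## 1. Introduction

We study the ergodic double Heston model of Ben Alaya, Dahbi and Fathallah [1],

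$$
\begin{cases}
dY^{(1)}_t=(a_1-b_{11}Y^{(1)}_t)\,dt+\sigma_{11}\sqrt{Y^{(1)}_t}\,dB^1_t,\\
dY^{(2)}_t=(a_2-b_{21}Y^{(1)}_t-b_{22}Y^{(2)}_t)\,dt+\sigma_{12}\sqrt{Y^{(2)}_t}\,dB^2_t,\\
dX_t=(m-\kappa^\top Y_t-\theta X_t)\,dt+\sum_{j=1}^2\sigma_{2j}\sqrt{Y^{(j)}_t}\,(\rho_j\,dB^j_t+\bar\rho_j\,dW^j_t).
\end{cases}\tag{1.1}
$$

The four Brownian motions are independent. We assume $a_j,b_{jj},\theta,\sigma_{1j},\sigma_{2j}>0$, $b_{21}\le0$ and $|\rho_j|<1$, and we set $\bar\rho_j=\sqrt{1-\rho_j^2}$. The model is called *coupled* when $b_{21}<0$. Its stationary state is denoted by $(Y_\infty,X_\infty)$.

System (1.1) adds an interaction and a mean-reverting log-price to the two-factor model of Christoffersen et al. [2]. In [1], the transform of $(Y_\infty,X_\infty)$ is computed, and the nine drift parameters are estimated from a continuous record of all three coordinates. In applications the variance factors are hidden. This leads us to the opposite observation scheme: **does the law of $X_\infty$ alone determine the model?**

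For hidden volatility, Genon-Catalot et al. [6] estimate those parameters which appear in the stationary law of the volatility. The recovery of dynamics from a stationary law has also been studied in graphical modeling. Dettling et al. [4] treat Gaussian Ornstein–Uhlenbeck processes with known noise covariance. Recke and Hansen [9] prove generic identifiability, up to scale, for Lévy-driven ones, and Schwank and Drton [10] treat nonlinear acyclic drifts. These three works use the joint law of all coordinates. Here two of the three coordinates are hidden, the noise parameters are unknown, and the exceptional set is found exactly.

The law of $X_\infty$ does not depend on the units of time, of $Y^{(1)}$ or of $Y^{(2)}$. The fifteen parameters therefore reduce to the following twelve, which we collect in a vector $\vartheta$:

$$
\alpha_j=\frac{2a_j}{\sigma_{1j}^2},\qquad \beta_j=\frac{b_{jj}}\theta,\qquad \gamma=-\frac{b_{21}\sigma_{11}^2}{\theta\sigma_{12}^2},\qquad \lambda_j+i\omega_j=\frac{\sigma_{1j}\sigma_{2j}}{2\theta}(\rho_j+i\bar\rho_j),
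$$

$$
\mu=\frac m\theta-\alpha^\top\lambda,\qquad k_1=(\beta_1-1)\lambda_1-\gamma\lambda_2-\frac{\kappa_1\sigma_{11}^2}{2\theta^2},\qquad k_2=(\beta_2-1)\lambda_2-\frac{\kappa_2\sigma_{12}^2}{2\theta^2}.
$$

We make three contributions. First, we prove that a coupled model is determined by the law of $X_\infty$, among all models (1.1), unless it belongs to one of these families:

- **(F1)** $\omega_1=\omega_2$, $\lambda_1=\lambda_2$, $k_1=k_2$, $\beta_1=\beta_2+\gamma$.
- **(F2)** $\omega_1=2\omega_2$, $\lambda_2\ne0$, $\lambda_1=\lambda_2-\omega_2^2/\lambda_2$, $k_1=k_2=0$, $\beta_1=2-\beta_2$, $\gamma=2(1-\beta_2)$.
- **(F3)** $\omega_1=3\omega_2$, $\lambda_1=\lambda_2=k_1=k_2=0$, $(\beta_1,\beta_2,\gamma)=(\frac72,\frac12,3)$.

All three satisfy $\beta_1=\beta_2+\gamma$. Hence every coupled model with $b_{11}\le b_{22}$ is determined, including the ergodic one simulated in [1].

Second, we show that each exceptional model shares its law with an explicit uncoupled model. For (F1) this is expected, because the two factors merge into one. No such merging occurs for (F2) and (F3).

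Third, we deduce a strongly consistent estimator based on the empirical distribution of $X$.

The proofs use the analytic continuation of the characteristic function. For the classical Heston model, Lucic [8] and del Baño Rollin et al. [3] showed that the singularities of the moment generating function are real, and [3] gives a Hadamard factorization. In the coupled model the singularities branch, and we read the parameters from the monodromy. Three classical ideas are borrowed. Proposition 3.1 uses the positivity argument of Weyl–Titchmarsh theory. Formula (4.3) is an analogue of the critical-layer formula for Rayleigh's equation [7]. Section 6 derives algebraic constraints from the absence of monodromy, in the spirit of [5].

Section 2 linearizes the Riccati system. Sections 3 and 4 study the transform in the upper half-plane and on the real axis. Section 5 proves identifiability when monodromy is present, and Section 6 classifies the remaining models. Section 7 gives the main theorem and the estimator. Two technical lemmas are proved in the appendix.

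## 2. Preliminaries

Let $\mathbb H=\{z:\operatorname{Im}z>0\}$. We write $f\asymp g$ when $f/g$ stays between two positive constants.

Put $U^j_t=2\theta\sigma_{1j}^{-2}Y^{(j)}_{t/\theta}$ and $X^\circ_t=X_{t/\theta}-\lambda^\top U_t$. With rescaled Brownian motions,

$$
\begin{aligned}
dU^j&=(\alpha_j+\mathbf 1_{j=2}\,\gamma U^1-\beta_jU^j)\,dt+\sqrt{2U^j}\,dB^j,\\
dX^\circ&=(\mu+k^\top U-X^\circ)\,dt+\textstyle\sum_j\omega_j\sqrt{2U^j}\,dW^j .
\end{aligned}\tag{2.1}
$$

We use the following result, which is [1, Proposition 4.1 and Step 3 of its proof] applied to (2.1). Let $z\in i\mathbb R$, and let $\psi(0)\in\mathbb C^2$ have nonpositive real parts. Then

$$
\dot\psi_j=\psi_j^2-\beta_j\psi_j+k_jze^{-t}+\omega_j^2z^2e^{-2t}+\mathbf 1_{j=1}\,\gamma\psi_2
$$

has a global solution, and

$$
|\psi(t)|\le Ce^{-ct},\qquad \mathbb E\,e^{\psi(0)^\top U_\infty+zX_\infty^\circ}=\exp\Big(\mu z+\int_0^\infty\alpha^\top\psi\,dt\Big).\tag{2.2}
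$$

The constants $C,c>0$ are locally uniform in $(\psi(0),z,\vartheta)$.

Take $\psi(0)=z\lambda$, and substitute $x=ze^{-t}$ and $\psi_j=x\chi_j(x)$. Then $\mathbb Ee^{zX_\infty}=\exp(\mu z+\int_0^z\alpha^\top\chi\,dx)$, where

$$
-\chi_j'=\chi_j^2+\omega_j^2+\frac{(1-\beta_j)\chi_j+k_j+V_j}{x},\qquad \chi_j(z)=\lambda_j,\tag{2.3}
$$

with $V_2=0$ and $V_1=\gamma\chi_2$. Thus $\chi_j=w_j'/w_j$, where $w_j=w_j(\cdot\,;z)$ is the solution of

$$
w''+\frac{1-\beta_j}{x}\,w'+\Big(\omega_j^2+\frac{k_j+V_j}{x}\Big)w=0\tag{E$_j$}
$$

with $w_j(z)=1$ and $w_j'(z)=\lambda_j$. We use this definition for every $z\neq0$. Equation (E$_1$) depends on $z$ through $\chi_2$. For two solutions $f,g$ of (E$_j$), the Wronskian $[f,g]=x^{1-\beta_j}(fg'-f'g)$ is constant.

## 3. The transform in the upper half-plane

In this section we factorize the characteristic function. Let $v_j$ be the solution of (E$_j$) on the segment $(0,z]$ with $v_j\sim x^{\beta_j}/\beta_j$ at $0$. It is constructed in the next proof. Set

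$$
P_j(z)=z^{1-\beta_j}v_j'(z),\qquad Q_j(z)=z^{1-\beta_j}v_j(z),\qquad D_j=[w_j,v_j]=P_j-\lambda_jQ_j .
$$

**Proposition 3.1.** *For $z\in\mathbb H$, we have $\operatorname{Im}\chi_j>0$ on $(0,z)$, $\operatorname{Im}(v_j'/v_j)<0$ on $(0,z]$, and $D_j(z)=w_j(0+;z)\ne0$. The functions $P_j,Q_j$ are holomorphic in $\mathbb H$. Moreover, $P_2,Q_2$ are real entire functions of order at most two, and*

$$D_2(z)=1-(k_2+\lambda_2)z/\beta_2+O(z^2).$$

*Proof.* For a solution $w$, put $f(r)=z^{1-\beta_j}w(rz)$ and $g(r)=(rz)^{1-\beta_j}w'(rz)$. Then

$$
f'=zr^{\beta_j-1}g,\qquad g'=-r^{-\beta_j}(\omega_j^2zr+k_j+V_j)f.\tag{3.1}
$$

With $f(0)=0$ and $g(0)=1$, we have $|r^{-\beta_j}f(r)|\le|z|\beta_j^{-1}\sup_{[0,r]}|g|$. So (3.1) is a Volterra equation, which is solved by iteration whenever $V_j$ is integrable. This constructs $v_j$. For $j=2$ it gives the last assertions. Reduction of order gives $w(0+)=[w,v_j]$ for every solution $w$.

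If $\operatorname{Im}V_j\ge0$, then every nonzero solution satisfies

$$
\frac{d}{dr}\operatorname{Im}(\bar fg)=-r^{\beta_j-1}|g|^2\operatorname{Im}z-r^{-\beta_j}|f|^2(\omega_j^2r\operatorname{Im}z+\operatorname{Im}V_j)<0 .
$$

The quantity $\operatorname{Im}(\bar fg)$ vanishes at $r=1$ for $w_j$ and at $r=0$ for $v_j$. Hence neither function vanishes on $(0,z]$, both sign conditions hold, and $D_j\ne0$.

We apply this first to $j=2$. The exponents of (E$_2$) at $0$ are $0$ and $\beta_2$, and $D_2\neq0$. Thus $\chi_2(rz)=O(r^{c-1})$ for some $c>0$, locally uniformly in $z$. The argument therefore applies to $j=1$, with holomorphic dependence on $z$. ∎

Choose the logarithm $\log D_j$ on $\mathbb H$ that equals $-\int_0^z\chi_j\,dx$ on the imaginary axis. Then

$$
F(z)=e^{-\mu z}D_1(z)^{\alpha_1}D_2(z)^{\alpha_2},\qquad z\in\mathbb H,
$$

is the analytic continuation of $1/\mathbb Ee^{zX_\infty}$. In particular, the law of $X_\infty$ determines $F$.

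**Lemma 3.2.** *As $y\to+\infty$, we have $P_1(iy)/Q_1(iy)\to-i\omega_1$ and*

$$
\log D_j(iy)=\omega_jy+\frac12\Big(1-\beta_j-i\frac{k_j}{\omega_j}+\mathbf 1_{j=1}\frac{\gamma\omega_2}{\omega_1}\Big)\log y+O(1).\tag{3.2}
$$

The proof is in the appendix.

## 4. The transform on the real axis

The remaining information lies in the boundary values of $F$. Replacing $X$ by $-X$ changes the signs of $\mu,k,\lambda$ and exchanges the two real half-lines. We therefore state the results for $z>0$.

**Lemma 4.1.** *The zeros of $D_2$ are real and simple, and the positive ones form an infinite sequence $z_1<z_2<\cdots$. For $z\in(z_\ell,z_{\ell+1}]$, the function $w_2(\cdot\,;z)$ has exactly $\ell$ zeros $\xi_1(z)>\dots>\xi_\ell(z)$ in $(0,z)$. Each $\xi_\ell$ is analytic on $(z_\ell,\infty)$, and $\xi_\ell(z)\asymp(z-z_\ell)^{1/\beta_2}$ as $z\downarrow z_\ell$.*

*Proof.* The functions $D_2,Q_2$ have no common zero, and $\operatorname{Im}(D_2/Q_2)<0$ on $\mathbb H$. So the zeros of $D_2$ are real and simple, and $D_2'/Q_2<0$ at each of them.

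Fix a real solution $\phi$ of (E$_2$) with $\phi(0+)=1$. Near $0$, the function $\eta=v_2/\phi\sim x^{\beta_2}/\beta_2$ is increasing. For $z$ near $z_\ell$,

$$
w_2=\phi\,\big(D_2(z)+c(z)\eta\big),\qquad c(z_\ell)=1/v_2(z_\ell),\tag{4.1}
$$

with $c$ analytic. The function $-D_2/c$ has positive derivative at $z_\ell$. Hence exactly one zero enters through $0$ as $z$ crosses $z_\ell$, at the stated rate. Elsewhere the number of zeros is locally constant.

For small $z$ there is no zero, since $w_2/v_2$ decreases on $(0,z]$ to a positive value. Finally, the number of zeros tends to infinity with $z$, because (E$_2$) is oscillatory. ∎

### 4.1 Passing the poles

Assume $\gamma>0$ for the rest of this section. A zero $\xi$ of $w_2$ will be called a *pole*. It is a regular singular point of (E$_1$), with Frobenius basis

$$
u_\xi=(x-\xi)+O((x-\xi)^2),\qquad \hat u_\xi=1+O((x-\xi)^2)-\frac\gamma\xi\,u_\xi\log(x-\xi),
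$$

where the remainders are holomorphic. Every solution $f$ thus has a value $f(\xi)$, and a counterclockwise turn around $\xi$ acts by

$$
f\longmapsto f-2\pi i\gamma\xi^{-1}f(\xi)\,u_\xi.\tag{4.2}
$$

Let $z_0>0$ with $D_2(z_0)\ne0$. For $z\in\mathbb H$ near $z_0$, the poles lie above the segment $(0,z)$. Indeed, $\chi_2\sim1/(x-\xi)$ near a pole, while $\operatorname{Im}\chi_2>0$ on the segment. Hence $P_1,Q_1,D_1$ extend holomorphically across $z_0$, by integrating (E$_1$) *below the poles*. We always continue solutions in this way unless stated otherwise.

For real $z$, the flux $J_f=x^{1-\beta_1}\operatorname{Im}(\bar ff')$ is constant between poles. The Frobenius basis gives $J_f(\xi-)-J_f(\xi+)=\pi\gamma\xi^{-\beta_1}|f(\xi)|^2$. Summing over poles,

$$
J_{w_1}(x)=\pi\gamma\sum_{x<\xi<z}\xi^{-\beta_1}|w_1(\xi)|^2,\qquad J_{v_1}(x)=-\pi\gamma\sum_{0<\xi<x}\xi^{-\beta_1}|v_1(\xi)|^2.\tag{4.3}
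$$

The next lemma is proved in the appendix.

**Lemma 4.2.** *As $z\downarrow z_\ell$, we have $v_1(\xi_\ell)\asymp\xi_\ell^{\beta_1}$ and $D_1(z)\to0$.*

We also need regularity at $z=\infty$. For bounded $x-z$, the two equations and the Frobenius series depend holomorphically on $1/z$ near $0$. At $z=\infty$ the equations become $w''+\omega_j^2w=0$. Consequently $\xi_\ell-z$ and $w_1(\xi_\ell)$ are holomorphic at $z=\infty$. So are the Cauchy data of $w_1,u_{\xi_\ell},\hat u_{\xi_\ell}$ after continuation along any fixed path in the variable $x-z$ that avoids the poles.

**Definition.** A coupled model is *transparent* if, for every real $z\ne0$, the function $w_1(\cdot\,;z)$ vanishes at all poles on the real half-line containing $z$. Otherwise it is *opaque*.

**Lemma 4.3.** *In an opaque model, there is a smallest $d\in\{1,2\}$ such that $w_1(\xi_d(z);z)\not\equiv0$. This function has no large zero. Moreover, $D_1$ has no large real zero outside the zeros of $D_2$.*

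*Proof.* Suppose that $w_1(\xi_1)\equiv w_1(\xi_2)\equiv0$. Every $\xi$ near $\infty$ is a value of $\xi_1$, and also of $\xi_2$. So $u_\xi$ vanishes at both neighboring poles, and $w_1$ vanishes at both poles neighboring $z$. This holds in a complex neighborhood of $\infty$, and in particular for large negative values.

Consider the value of $u_\xi$ at the first pole beyond $\xi$, moving away from $0$. It is real-analytic in $\xi$ on each half-line, so it vanishes identically. The same holds for the value of $w_1$ at the first pole beyond $z$. Since a solution vanishing at $\xi$ is a multiple of $u_\xi$, the model is transparent. Thus $d$ exists in the opaque case, and holomorphy at $\infty$ excludes large zeros.

If $D_1(z)=0$, then $w_1$ is proportional to $v_1$, so $J_{w_1}(0+)=0$. By (4.3), $w_1$ vanishes at every pole in $(0,z)$. Hence $z$ is not large. ∎

### 4.2 The reflected branches

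Put $T=Q_1/D_1$. By Lemma 3.2, $T(iy)\to t_0:=-1/(\lambda_1+i\omega_1)$.

**Proposition 4.4.** *Let the model be opaque. For each $\ell\ge1$ there are functions $p_\ell,q_\ell$, holomorphic near $(z_\ell,\infty]$ in the Riemann sphere, with $p_\ell(\infty)=1$ and $q_\ell(\infty)=0$, such that*

$$S_\ell:=p_\ell+q_\ell T$$

*equals $\overline{D_1}/D_1$ on $(z_\ell,z_{\ell+1})$. Furthermore:*

1. *None of $q_d$, $q_{d+1}$ and $p_dq_{d+1}-p_{d+1}q_d$ vanishes identically.*
2. *We have $S_\ell\equiv1$ for $\ell<d$. For some real polynomial $\mathcal P$, as $z\to i\infty$ along the imaginary axis,*
$$\frac{2\pi}{i(S_d(z)-1)}=\mathcal P(z)+i\frac{\omega_1}{\gamma}z+o(z).$$
3. *The function $T$ does not extend holomorphically from $\mathbb H$ across any $z_\ell$.*

*Proof.* Let $w^{(\ell)}$ be the result of continuing $w_1$ along a thin loop based at $z$, which passes above $\xi_1,\dots,\xi_\ell$ and returns below them. Set

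$$p_\ell=w^{(\ell)}(z),\qquad q_\ell=\lambda_1w^{(\ell)}(z)-(w^{(\ell)})'(z).$$

These functions have the required regularity, and $D_1S_\ell=[w^{(\ell)},v_1]$. By Schwarz reflection, for real $z>z_\ell$,

$$
w^{(\ell)}=\overline{w_1}\quad\text{on the pole-free interval immediately to the left of }\xi_\ell.\tag{4.4}
$$

If $z<z_{\ell+1}$, this interval reaches $0$. Hence $D_1S_\ell=w^{(\ell)}(0+)=\overline{D_1}$.

(1) Take $z$ large and real. To the left of $\xi_d$ we have $J_{w_1}>0$. By (4.4), neither $w^{(d)}$ nor $w^{(d+1)}$ is proportional to $w_1$, so $q_dq_{d+1}\ne0$. Also $w_1(\xi_{d+1})\ne0$, since multiples of $u_{\xi_{d+1}}$ have zero flux near $\xi_{d+1}$. By (4.2), $w^{(d)}$ and $w^{(d+1)}$ are distinct and take the same nonzero value at $\xi_{d+1}$. They are therefore not proportional.

(2) Since $w_1$ has no monodromy at $\xi_\ell$ for $\ell<d$, we get $S_\ell\equiv1$ for those $\ell$. At $\xi=\xi_d$, write $w_1=w_1(\xi)(\hat u_\xi+c\,u_\xi)$. The function $c(z)$ is meromorphic at $\infty$. It is real for real $z$, because $w_1$ is real on $(\xi_d,z]$. By (4.2),

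$$
\frac{2\pi}{i(S_d-1)}=\frac\xi\gamma\Big(c+\frac{[\hat u_\xi,v_1]}{[u_\xi,v_1]}\Big).
$$

Evaluate the Wronskians at $x=z$. As $z\to i\infty$, the functions $\hat u_\xi$ and $u_\xi$ become $\cos\omega_1(x-\xi)$ and $\omega_1^{-1}\sin\omega_1(x-\xi)$, while $v_1'(z)/v_1(z)\to-i\omega_1$. The quotient of Wronskians thus tends to $i\omega_1$. Since $\xi=z+O(1)$, the expansion follows.

(3) Fix a small $\delta>0$. The Cauchy data of $v_1$ at $\delta$ and at $z$ are related by an invertible matrix, holomorphic near $z=z_\ell$. If $T$ extended, then $v_1'(\delta)/v_1(\delta)$ would be a holomorphic map into the Riemann sphere near $z_\ell$. It is real for $z<z_\ell$, so it would be real for $z>z_\ell$. But there $J_{v_1}(\delta)<0$, by (4.3) and Lemma 4.2. ∎

## 5. Identifiability of opaque models

We now recover the parameters in turn. The zeros of $F$ give the second factor, and the functions $S_\ell$ give the first.

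**Theorem 5.1.** *Let $\vartheta$ be opaque, and let $\tilde\vartheta$ be any parameter, coupled or not, with the same law of $X_\infty$. Then $\tilde\vartheta=\vartheta$.*

*Proof.* A tilde marks the objects attached to $\tilde\vartheta$. We have $\tilde F=F$.

**Step 1: $\tilde\vartheta$ is opaque.** On $(z_\ell,z_{\ell+1})$, away from isolated points,

$$
\alpha_1S_\ell'/S_\ell=-2i\operatorname{Im}(F'/F).\tag{5.1}
$$

If $\tilde\vartheta$ were uncoupled or transparent, then $\tilde w_1$ and $\tilde D_1$ would be real for real $z$. The right side would vanish, so $S_d$ would be constant, hence equal to $1$. This contradicts Proposition 4.4(2).

**Step 2: the second factor.** Consider the set of real $z$ at which the lower limit of $|F|$, taken from $\mathbb H$, is zero. By Lemma 4.2 it contains all zeros of $D_2$. By Lemma 4.3 its other points form a bounded set. So $D_2$ and $\tilde D_2$ have the same zeros, with finitely many exceptions.

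Hadamard's theorem gives $\tilde D_2=\mathcal R\,e^{c_1z+c_2z^2}D_2$, with $c_1,c_2$ real, $\mathcal R$ rational and $\mathcal R(0)=1$. By (3.2), $c_1=c_2=0$.

From (E$_2$), the vector $\mathbf y=(D_2,Q_2)^\top$ satisfies $\mathbf y'=K\mathbf y$, where

$$
K=\begin{pmatrix}-\lambda_2&-N_2\\1&\lambda_2+(1-\beta_2)/z\end{pmatrix},\qquad N_2=\lambda_2^2+\omega_2^2+\frac{(1-\beta_2)\lambda_2+k_2}{z}\not\equiv0 .
$$

Differentiating $\tilde D_2=\mathcal RD_2$ shows that $\tilde{\mathbf y}=M\mathbf y$ for a rational matrix $M$ with $M_{11}=\mathcal R$. Since $D_2/Q_2$ is not rational, it follows that $M'=\tilde KM-MK$. This linear system is regular on $\mathbb C\setminus\{0\}$, so $\mathcal R$ has no pole there. By symmetry it has no zero there. Thus $\mathcal R=1$.

Now (3.2) and $D_2'(0)$ show that $\omega_2,\beta_2,k_2,\lambda_2$ agree in the two models.

**Step 3: the weight $\alpha_1$.** Put $\nu=\alpha_1/\tilde\alpha_1$. By (5.1), $\tilde S_\ell'/\tilde S_\ell=\nu S_\ell'/S_\ell$, and this identity continues in $\mathbb H$ to a neighborhood of $\infty$. Both functions tend to $1$ along the imaginary axis. So $\tilde S_\ell=S_\ell^\nu$ there, and in particular $\tilde d=d$.

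The function

$$
G(z,t)=\tilde q_{d+1}\big((p_d+q_dt)^\nu-\tilde p_d\big)-\tilde q_d\big((p_{d+1}+q_{d+1}t)^\nu-\tilde p_{d+1}\big)
$$

is holomorphic near $(\infty,t_0)$, and $G(iy,T(iy))=0$ for large $y$.

Suppose that $G\not\equiv0$. By the Weierstrass preparation theorem and Puiseux's theorem, $T$ is then a convergent series in a fractional power of $1/z$. This holds first on the imaginary axis, and then for all large $z\in\mathbb H$. It contradicts Proposition 4.4(3).

Hence $G\equiv0$. The identity $\partial_tG=0$ shows that

$$\Big(\frac{p_d+q_dt}{p_{d+1}+q_{d+1}t}\Big)^{\nu-1}$$

does not depend on $t$. By Proposition 4.4(1), $\nu=1$. Thus $\tilde\alpha_1=\alpha_1$ and $\tilde S_\ell=S_\ell$ for all $\ell$. Since the polynomials in Proposition 4.4(2) are real, we also obtain

$$
\tilde\gamma/\tilde\omega_1=\gamma/\omega_1.\tag{5.2}
$$

**Step 4: the weight $\alpha_2$.** By (3.2), $\operatorname{Im}\log F(iy)=-\mu y+O(\log y)$. Hence $\tilde\mu=\mu$, and

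$$\tilde D_1=D_2^{\,s}D_1,\qquad s=(\alpha_2-\tilde\alpha_2)/\alpha_1 .$$

Fix a large $\ell$, and let $z\downarrow z_\ell$. Applying (4.4) on $(\xi_\ell,\xi_{\ell-1})$ gives

$$
|D_1|^2(1-|S_{\ell-1}|^2)=|[w_1,v_1]|^2-|[\overline{w_1},v_1]|^2=-4J_{w_1}J_{v_1}.
$$

By (4.3) and Lemma 4.3, $J_{w_1}$ has a positive limit. By (4.3) and Lemmas 4.1 and 4.2,

$$-J_{v_1}\asymp\xi_\ell^{\beta_1}\asymp(z-z_\ell)^{\beta_1/\beta_2}.$$

Comparing the two models yields $\tilde\beta_1=\beta_1+2s\beta_2$.

On the other hand, the real parts of the logarithmic terms in (3.2), together with (5.2), give $\tilde\beta_1=\beta_1+s(\beta_2-1)$. So $s(\beta_2+1)=0$, and $s=0$.

**Step 5: the remaining parameters.** We now have $\tilde D_1=D_1$ and $\tilde\beta_1=\beta_1$. Then (3.2) and (5.2) identify $\omega_1,k_1,\gamma$. The two systems (2.1) therefore coincide, and the two values of $\mathbb EX_\infty$ differ by $(\tilde\lambda_1-\lambda_1)\alpha_1/\beta_1$. Hence $\tilde\lambda_1=\lambda_1$. ∎

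## 6. Classification of transparent models

It remains to find the models not covered by Theorem 5.1. We show that transparency makes $\chi_1$ a rational function of $x$ and $\chi_2$, and then we determine that function.

**Theorem 6.1.** *Every transparent model belongs to (F1), (F2) or (F3).*

*Proof.* Rescale $X$ so that $\omega_2=1$, and write $\beta,k,\lambda$ for $\beta_2,k_2,\lambda_2$. At $z=\infty$, a sinusoid of frequency $\omega_1$ vanishes at two points at distance $\pi$. So $\omega_1=n$ is a positive integer. Put

$$
\varepsilon=1/x,\qquad R(\chi)=\chi^2+1+\varepsilon((1-\beta)\chi+k),\qquad \mathcal D=\partial_x-R\,\partial_\chi .
$$

**Step 1: a rational solution.** Given a large real $|x|$ and $\chi\in\mathbb R\cup\{\infty\}$, take a solution $w$ of (E$_2$) with $w'/w=\chi$ at $x$. Let $h(\varepsilon,\chi)=u_\xi'(x)/u_\xi(x)$, where $\xi$ is a nearby zero of $w$. By transparency, the choice of $\xi$ does not matter. As a map into the projective line, $h$ is analytic for $\varepsilon$ near $0$. It satisfies $h(0,\cot y)=n\cot ny$ and

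$$
\mathcal Dh+h^2+n^2+\varepsilon\big((1-\beta_1)h+k_1+\gamma\chi\big)=0,\qquad h(\varepsilon,\lambda)=\lambda_1.\tag{6.1}
$$

For small $\varepsilon$, the function $h$ has $n-1$ simple real poles $e_j$, and $h-\chi$ is bounded at $\chi=\infty$. Write $h=r_j/(e_j-\chi)+f_j+O(e_j-\chi)$. The polar terms of (6.1) give

$$
r_j=e_j'+R(e_j),\qquad -r_j'/r_j=2e_j+2f_j+(2-\beta-\beta_1)/x,\tag{6.2}
$$

where primes denote $x$-derivatives. Let $\Pi=\prod_j(\chi-e_j)$, and define $g$ by

$$
h=g+n\chi+\mathcal D\Pi/\Pi.\tag{6.3}
$$

By (6.2), $g$ has no pole on the real projective line. It vanishes at $\varepsilon=0$, where $\Pi=\sin ny/(n\sin^ny)$.

Expand $g=\sum_{l\ge1}g_l(y)\varepsilon^l$, and suppose that $g_1,\dots,g_{l-1}$ are constant. The expression $w^n\Pi(w'/w)$ is a form of degree $n$ in $(w,w')$, divisible by $w$. The operator in (E$_1$) maps it to another form of degree $n$. So the coefficient of $\varepsilon^l$ in $\Pi$ times (6.1) shows that

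$$\sin(ny)\,\partial_yg_l+2n\cos(ny)\,g_l$$

is a trigonometric polynomial of degree at most $n$.

The Fourier coefficients $c_p$ of $g_l$ therefore satisfy $(p+2n)c_p=p\,c_{p+2n}$ for $p>0$. As they tend to zero, they vanish for $p>0$. Since $g_l$ is real, it is constant. By induction, $g$ depends only on $x$.

**Step 2: global structure.** Let $\Gamma=\exp\int g\,dx$. By (6.3), for every solution $w$ of (E$_2$), the function

$$\Psi=\Gamma\,w^n\,\Pi(w'/w)$$

solves (E$_1$) with $\chi_2=w'/w$. If $w\not\equiv0$, then $\Psi\not\equiv0$, because $r_j\ne0$ prevents $w'/w\equiv e_j$.

The function $\Psi$ is a form of degree $n$ on the solution space of (E$_2$). Given a smooth path in $\mathbb C\setminus\{0\}$, choose $n+1$ pairwise nonproportional solutions with no zero on it. By interpolation, the coefficients of $\Gamma\Pi$ continue holomorphically along the path. A nonzero holomorphic solution of (E$_1$) has no double zero, even at a pole. Taking $w(x)=0$ shows that $\Gamma$ never vanishes. Taking $w(x)=1$ shows that the polynomials $\Pi$ and $\Pi h$ never have a common root.

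Thus $g$ and the coefficients of $\Pi$ are entire in $\varepsilon$. Inserting $h=\chi+\sum_{l\ge0}h_l\chi^{-l}$ in (6.1) shows inductively that $h_l$ is a polynomial in $\varepsilon$ of degree at most $l+1$. The denominator $\Pi$ is obtained from the $h_l$ by solving a Hankel system, nonsingular for small $\varepsilon$. So its coefficients are rational, hence polynomial, in $\varepsilon$.

The monic polynomials $\Pi$ and $\Pi h$ have strictly interlacing real roots at $\varepsilon=0$. Having no common root, they keep this property for all real $\varepsilon$. So the $e_j$ remain real and simple, with $r_j>0$.

Moreover, $h(\varepsilon,\lambda)=\lambda_1$ implies that $\Pi(\lambda)$ vanishes for no complex $\varepsilon$. It is therefore a nonzero constant. With $t=\chi-\lambda$, $t_j=e_j-\lambda$ and $M_j=r_j/t_j^2>0$, we get

$$
h=\lambda_1+t+\sum_j\frac{M_j\,t}{1-t/t_j},\qquad \prod_jt_j=\text{const}\ne0.\tag{6.4}
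$$

At $t=0$, equation (6.1) reads

$$
R(\lambda)\Big(1+\sum_jM_j\Big)=\lambda_1^2+n^2+\varepsilon\big((1-\beta_1)\lambda_1+k_1+\gamma\lambda\big).\tag{6.5}
$$

A quotient of affine functions that is finite and positive on $\mathbb R$ is constant. So $\sum_jM_j$ is constant.

**Step 3: the roots as $x\to0$.** The roots are real for both signs of $x$, so their Puiseux expansions are Laurent series (Rellich's lemma). Write $t_j\sim A_jx^{s_j}$. If $s_j<-1$, then $r_j\sim t_j^2$, which contradicts $\sum_jr_j=-h_1=O(x^{-2})$. By (6.2),

$$
M_j=1+\frac{t_j'+(2\lambda+(1-\beta)/x)\,t_j+1+\lambda^2+L/x}{t_j^2},\qquad L=(1-\beta)\lambda+k .
$$

Since $M_j$ is bounded, each root is of one of three types:

- *large*, with $s_j=-1$ and $M_j\to1-\beta/A_j$;
- *medium*, with $s_j=0$ and $(1-\beta)A_j+L=0$;
- *small*, with $s_j=1$, $L=0$ and $(2-\beta)A_j=-(1+\lambda^2)$.

By (6.4), there are as many small roots as large ones.

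**Step 4: the case without large roots.** The coefficients of $\Pi$ are bounded, hence constant. Then $r_j=R(e_j)>0$ for all real $\varepsilon$, so $(1-\beta)e_j+k=0$ and $r_j$ is constant. By (6.4), $h$ does not depend on $\varepsilon$. Equation (6.1) gives

$$
((1-\beta)\chi+k)\,\partial_\chi h=(1-\beta_1)h+k_1+\gamma\chi .
$$

For $n=1$ we have $h=\chi$, which yields (F1). For $n=2$ we have $h=\chi-1/\chi$, which yields (F2). For $n\ge3$, two distinct roots force $\beta=1$ and $k=0$. As $h$ is not affine, this gives $\gamma=0$, which is excluded.

**Step 5: there is at most one small root.** Assume from now on that small roots exist, so that $L=0$. Write $M_j^0=\lim_{x\to0}M_j$. By (6.1) and (6.4), the function

$$H(\psi)=\lim_{x\to0}x\,h(1/x,\psi/x)=\psi+\sum_{j\text{ large}}\frac{M_j^0\psi}{1-\psi/A_j}$$

satisfies

$$
(\psi^2-\beta\psi)H'=H^2-\beta_1H+\gamma\psi.\tag{6.6}
$$

If a large root had $A_j<0$, then $M_j^0>0$ and $H$ would have a negative zero. At that zero, the two sides of (6.6) have opposite signs. Hence all large roots have $A_j>0$ and $M_j^0<1$.

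The number of negative $t_j$ is the same for $x\downarrow0$ and for $x\uparrow0$. So the common coefficient $A_j$ of the small roots is negative, that is, $\beta<2$.

For a small root, let $o_j$ be the order of $r_j$ at $x=0$. By (6.2) and (6.4),

$$
o_j=\beta+\beta_1-2-2\lim_{x\downarrow0}\,x\sum_{l\text{ small},\ l\ne j}\frac{r_l}{e_l-e_j}.\tag{6.7}
$$

Suppose that there are several small roots. Let $e_-<e_+$ be the extreme ones as $x\downarrow0$, with $e_+-e_-\asymp x^p$ and $p\ge1$. By (6.2),

$$r_+-r_-\sim(p+1-\beta)(e_+-e_-)/x>0.$$

Then (6.7) gives $o_-<\beta+\beta_1-2\le o_+$, which contradicts $r_+>r_-$. So there is exactly one small root and one large root.

**Step 6: the last family.** Medium roots require $\beta=1$ and $k=0$. In that case, multiplying (6.1) by $x$ shows that $\lim_{x\to0}h$ is affine in $\chi$. So $M_j^0=0$ for every medium root.

There are roots on both sides of $\lambda$ as $x\downarrow0$, hence also at $\varepsilon=0$. There $M_j=(1+e_j^2)/(e_j-\lambda)^2$, which exceeds $1$ for some $j$. Thus $\sum_jM_j>1$, and the small root must have $M_j^0>0$. Its residue has order two, and (6.7) gives

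$$\beta_1=4-\beta.$$

Evaluating (6.3) at $\chi=\lambda$ gives $g=\lambda_1-n\lambda-(1+\lambda^2)\sum_jt_j^{-1}$. This is a polynomial in $\varepsilon$ that vanishes at $0$ and is equivalent to $(2-\beta)\varepsilon$ at infinity. So $g=(2-\beta)\varepsilon$.

Equation (2.3) with $j=2$ has a formal solution $\chi=i+\frac12(\beta-1+ik)\varepsilon+\cdots$. Along it, (6.3) gives

$$h=in+\big(2-\beta+\tfrac n2(\beta-1+ik)\big)\varepsilon+O(\varepsilon^2).$$

The coefficient of $\varepsilon$ in (6.1) then yields

$$k_1=n^2k,\qquad\gamma=n(n-1)(1-\beta).$$

In particular $\beta\ne1$. So there is no medium root, $n=3$ and $\gamma=6-6\beta$.

If the large root had $M_j^0>0$, then $H(\beta)=2\beta$, and (6.6) would give $\gamma=8-6\beta$. Hence $H(\psi)=\psi$, and (6.6) gives $\gamma=\beta_1-\beta$. It follows that $(\beta_1,\beta,\gamma)=(\frac72,\frac12,3)$.

Finally, $L=0$ and (6.5) give $k=-\lambda/2$ and $k_1=\frac52\lambda_1-3\lambda$. With $k_1=9k$, this means $\lambda_1=-\frac35\lambda$. But $\lambda$ lies between the two finite poles of $h(0,\cdot)$, where this function is odd and increasing. So $\lambda_1=h(0,\lambda)$ has the sign of $\lambda$. Therefore $\lambda=\lambda_1=k=k_1=0$, which is (F3). ∎

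We next show that identifiability does fail on each family.

**Proposition 6.2.** *For a model in (F1), (F2) or (F3), the law of $X_\infty$ is also obtained with $\tilde\gamma=0$, $\tilde\omega_1=\omega_2$, the values below, and all other parameters unchanged.*

| Family | $\tilde\alpha_2$ | $\tilde\beta_1$ | $\tilde\lambda_1$ |
|---|---|---|---|
| (F1) | $\alpha_1+\alpha_2$ | $\beta_2$ | $\lambda_2$ |
| (F2) | $\alpha_1+\alpha_2$ | $2-\beta_2$ | $-\omega_2^2/\lambda_2$ |
| (F3) | $2\alpha_1+\alpha_2$ | $7/2$ | $0$ |

*Proof.* For (F1), equation (2.3) gives $\chi_1=\tilde\chi_1=\chi_2$. For (F2), substitution in (2.3) gives $\tilde\chi_1=-\omega_2^2/\chi_2$ and $\chi_1=\chi_2+\tilde\chi_1$.

For (F3), take $\omega_2=1$, write $w=w_2$, and put

$$\Theta=x^{3/2}\Big(w'^2-\frac{ww'}{2x}-\frac{w^2}3\Big).$$

From $w''=-w'/(2x)-w$ we obtain

$$\Theta'=-\tfrac83x^{3/2}ww',\qquad \Theta''+\Big(2\chi_2-\frac5{2x}\Big)\Theta'+8\Theta=0 .$$

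The second identity says that $w\Theta$ solves (E$_1$). Hence $w_1=-3z^{-3/2}w\Theta$, and

$$D_1=\tfrac32z^{-3/2}D_2^2\,\lim_{x\to0}x^{1/2}w'.$$

Let $\phi={}_0F_1(;\frac34;-x^2/4)$, the entire solution of (E$_2$). The limit equals

$$[\phi,w]=-z^{1/2}\phi'(z)=\tfrac23z^{3/2}\,{}_0F_1(;\tfrac74;-z^2/4).$$

For an uncoupled factor with $\omega=1$ and $k=\lambda=0$, the system $\mathbf y'=K\mathbf y$ of Section 5 gives $D={}_0F_1(;\beta/2;-z^2/4)$. So $D_1=D_2^2\tilde D_1$, and $F=\tilde F$. ∎

## 7. Identifiability and drift estimation

We can now answer the question of the introduction.

**Theorem 7.1.** *Let $b_{21}<0$. The law of $X_\infty$ determines $\vartheta$ among all models (1.1) if and only if $\vartheta$ belongs to none of (F1), (F2), (F3).*

*Proof.* Outside these families, the model is opaque by Theorem 6.1, so Theorem 5.1 applies. The converse is Proposition 6.2. ∎

Suppose now that the diffusion parameters are known, as in [1], and let $\tau$ be the vector of the nine drift parameters. Let $\hat\pi_N$ be random probability measures converging weakly, almost surely, to the law of $X_\infty$. One example is the empirical measure of independent stationary observations. Another is the occupation measure of $X$ on $[0,N]$, when $a_2>\sigma_{12}^2/2$ [1, Theorem 5.1].

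Let $\mathcal K$ be a compact set of admissible drift vectors, and let $\hat\tau_N$ be a measurable minimizer over $\mathcal K$ of

$$
C_N(\tau)=\int_{\mathbb R}\Big|\int e^{iux}\,\hat\pi_N(dx)-\mathbb E_\tau e^{iuX_\infty}\Big|^2e^{-u^2}\,du .
$$

**Corollary 7.2.** *If the true value $\tau_0\in\mathcal K$ is coupled and lies outside (F1)–(F3), then $\hat\tau_N\to\tau_0$ almost surely.*

*Proof.* The map $\tau\mapsto\vartheta$ is injective, since $\omega_2$ determines $\theta$, and the other drift parameters follow. By (2.2), the characteristic function is continuous in $\tau$. By dominated convergence, $C_N$ converges almost surely, uniformly on $\mathcal K$, to a continuous function. By Theorem 7.1, its only zero is $\tau_0$. Compactness of $\mathcal K$ concludes the proof. ∎

When the diffusion parameters are unknown, the same argument gives a strongly consistent estimator of $\vartheta$.

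## 8. Conclusion

For the coupled ergodic double Heston model, the stationary law of the log-price determines the dynamics up to a choice of units, with exactly three exceptional families. We have not classified the coincidences between two uncoupled models, and we claim no rate for the estimator. The case of three or more interacting factors also remains open.

## Appendix

**Proof of Lemma 3.2.** Put $z=iy$ and $x=is$. For a solution $\chi$ of the equation in (2.3), set $\zeta=(\chi-i\omega_j)/(\chi+i\omega_j)$. Where $V_j$ is bounded,

$$
\frac{d\zeta}{ds}=2\omega_j\zeta+O(1/s)\ \text{ if }|\zeta|\le1,\qquad \frac{d\zeta^{-1}}{ds}=-2\omega_j\zeta^{-1}+O(1/s)\ \text{ if }|\zeta|\ge1 .
$$

By Proposition 3.1, the first case applies to $\chi_j$. So $\zeta(s)=\zeta(y)e^{-2\omega_j(y-s)}+O(1/s)$, where $\zeta(y)\ne1$ is a point of the unit circle independent of $y$. Treating $j=2$ and then $j=1$, we find $s_0,c>0$, independent of $y$, such that

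$$E_j:=\chi_j-i\omega_j=O\big(1/s+e^{-c(y-s)}\big),\qquad s_0\le s\le y .$$

The second case applies to $v_1'/v_1$ on $[s_0,y]$, and gives $P_1/Q_1\to-i\omega_1$.

Next,

$$\frac{dE_j}{ds}=2\omega_jE_j-iE_j^2-\frac{(1-\beta_j)\chi_j+k_j+V_j}{s}.$$

Integration gives

$$2\omega_j\int_{s_0}^yE_j\,ds=\big(i\omega_j(1-\beta_j)+k_j+\mathbf 1_{j=1}\,i\gamma\omega_2\big)\log y+O(1).$$

The values $is_0\chi_j(is_0)$ are bounded and have nonpositive real parts. By (2.2), $\int_0^{s_0}\chi_j\,ds=O(1)$. Since $\log D_j(iy)=-i\int_0^y\chi_j\,ds$, formula (3.2) follows. ∎

**Proof of Lemma 4.2.** Write $\xi=\xi_\ell(z)$, so that $\xi\to0$. By (4.1),

$$
x\chi_2=\frac{x\phi'}{\phi}+\frac{x\eta'(x)}{\eta(x)-\eta(\xi)}.\tag{A.1}
$$

For $x=\xi r$, this converges to $\beta_2r^{\beta_2}/(r^{\beta_2}-1)$, locally uniformly in a narrow sector around the positive axis with $r=1$ removed. It is also $O(r^c)$ for $r\le\frac12$, uniformly in $\xi$, for some $c>0$.

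By the Volterra equation (3.1), $\xi^{-\beta_1}v_1(\xi r)$ converges to the solution $v^*\sim r^{\beta_1}/\beta_1$ of

$$
\big(r^{1-\beta_1}(v^*)'\big)'=\frac{\gamma\beta_2\,r^{\beta_2-\beta_1-1}}{1-r^{\beta_2}}\,v^* .
$$

The convergence holds along paths around $r=1$. By (4.2) and Cauchy's formula, the values at $r=1$ converge too. Since $v^*$ is positive and increasing on $(0,1)$, we get $v_1(\xi)\asymp\xi^{\beta_1}$.

Now fix $r_0$ large and $\delta$ small. By (A.1), $x\chi_2$ is as close to $\beta_2$ as we wish on $[r_0\xi,\delta]$. In the time $\log x$, the vector $(v_1,xv_1')$ then solves a linear system whose matrix is uniformly close to a constant matrix. That matrix has characteristic polynomial $s^2-\beta_1s+\gamma\beta_2$, and both roots have real part smaller than $\beta_1$.

The vector is $O(\xi^{\beta_1})$ at $x=r_0\xi$. By Gronwall's lemma, it is $O(\xi^{\beta_1-\beta'})$ at $x=\delta$, for some $\beta'<\beta_1$. The Cauchy data of $w_1$ at $\delta$ stay bounded. Hence $D_1=[w_1,v_1]\to0$. ∎
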